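\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill $\square$\medskip}
\newcommand{\proof}{\noindent \emph{Proof. }}
\newcommand{\items}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\freq}{\mathit{freq}}
\newcommand{\conf}{\mathit{conf}}
\newcommand{\Occ}{\mathit{Occ}}
\newcommand{\All}{\texttt{All}}

\title{Tight Complexity Bounds for Three Problems\\ in Confident Rule Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bessiere, Belaid and Lazaar showed that it is NP-complete to decide whether a
dataset has a confident rule with a given item in the head. We strengthen this
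theorem and determine where its hardness ends. Let $m$ be the number of
transactions. We prove that the best confidence for a given head item can be
approximated within a factor $\sqrt m$, and that a factor $m^{1/2-\varepsilon}$
is NP-hard to achieve. We prove that the decision problem remains NP-complete
when nothing is required of the head. We finally prove that this unrestricted
problem becomes polynomial for every fixed rational threshold $c\in(0,1)$, and
that under the Strong Exponential Time Hypothesis the optimal exponent of $m$ is
exactly $\log(1+1/c)/\log(1/c)$.
\end{abstract}

\section{Introduction}

Confidence is the standard measure of the quality of an association rule
\citep{agrawal}, and algorithms have been designed to mine confident rules even
when no frequency threshold is imposed \citep{wanghe}. Any such algorithm must
at least detect whether one confident rule exists. The known hardness results
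for this question all put a side condition on the rule.

\citet{wijsen} have proved NP-completeness for quantitative rules that must be
frequent as well as confident. \citet{angiulli} have proved it for confident
rules with at least $k$ items, where $k$ is part of the input. \citet{zhang}
have a similar result for rules whose head is a class label. The closest work is
that of \citet[Theorem~1]{bessiere}, who need no bound on the size of the rule.
They have proved NP-completeness when a given item must be in the head, using
the threshold $1/2$. They do not consider approximation. Inapproximability is
known for neighboring objectives, such as the frequency of an emerging pattern
\citep{wangzhao} or the agreement of a conjunction with labeled examples
\citep{feldman}. We know of no earlier tight bound for confidence, and of no
classification of the problem without side conditions.

In this paper we settle three problems raised by the theorem of
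\citeauthor{bessiere} Throughout, $m$ is the number of transactions.

We first keep the given item in the head. We prove that it is NP-hard to tell
whether the best confidence is at least $1-m^{-\varepsilon}$ or at most
$m^{-1/2+\varepsilon}$. Hence the problem is NP-complete for every fixed
threshold in $(0,1)$. A simple algorithm shows that the exponent $1/2$ is optimal.

We then remove the condition on the head. We prove that deciding whether a
dataset has any confident rule at all is NP-complete. It is even NP-hard to tell
whether the best confidence is at least $1-m^{-1+\delta}$ or at most $1-m^{-\delta}$.

We finally fix the threshold $c\in(0,1)$ in this unrestricted problem. In
contrast with the case of a given head item, the problem is then polynomial. Up
to logarithmic factors and the time to read the input, we solve it in time
$m^{\beta(c)}$, where
\[
\beta(c)=\frac{\log(1+1/c)}{\log(1/c)} .
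\]
For instance, $\beta(1/2)=\log_2 3$, $\beta(0.8)\approx3.63$ and
$\beta(0.9)\approx7.09$. We prove that this exponent is optimal for every
rational $c$, unless the Strong Exponential Time Hypothesis fails. The main
ingredient is a construction of datasets that have no confident rule and in
which almost the largest possible number of itemsets occur.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:head},
\ref{sec:free} and~\ref{sec:fixed} treat the three problems in the order above,
and Section~\ref{sec:conclusion} closes with two open questions.

\section{Preliminary Definitions and Notations}\label{sec:prelim}

We use the model of \citet{bessiere}. There is a set $\items$ of $n$
\emph{items}, whose non-empty subsets are the \emph{itemsets}. A \emph{dataset}
$\D$ is a bag of $m$ itemsets, the \emph{transactions}. Repeated transactions
are written out, and $\|\D\|$ is the sum of the lengths of all transactions. For
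$X\subseteq\items$, $\freq(X)$ is the number of transactions that contain $X$.
We say that $X$ \emph{occurs} if $\freq(X)\ge1$. The family of occurring sets,
including $\emptyset$, is denoted by $\Occ(\D)$.

A \emph{rule} $X\to Y$ consists of two disjoint itemsets, a \emph{body} $X$ that
occurs and a \emph{head} $Y$. Its \emph{confidence} is
$\conf(X\to Y)=\freq(X\cup Y)/\freq(X)$. It is \emph{confident} for a threshold
$c$ if its confidence is at least $c$. An \emph{exception} to the rule is a
transaction that contains $X$ but not $Y$. The \emph{odds} of the rule are
$\freq(X\cup Y)$ divided by the number of exceptions, that is,
$\conf/(1-\conf)\in[0,\infty]$. Odds and confidence order rules in the same way,
and a rule with odds $o$ has confidence between $1-1/o$ and $o$.

For $y\in Y$ we have $\conf(X\to Y)\le\conf(X\to\{y\})$. In all our problems it
is thus enough to consider heads with one item, and we write $X\to y$.

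\begin{example}
In the dataset $ABC,\ ABC,\ AB,\ AC,\ B$, the rule $AB\to C$ has one exception,
confidence $2/3$ and odds $2$. The rule $A\to C$ has confidence $3/4$ and odds $3$.
\end{example}

\section{On Mining Rules with a Given Head Item}\label{sec:head}

\subsection{Background on approximation}

Given $\D$ and an item $z$, let $c^*$ and $o^*$ be the largest confidence and
the largest odds of a rule with $z$ in the head. An algorithm approximates $c^*$
within a factor $r$ if it returns such a rule with confidence at least $c^*/r$.
We use the following result of \citet{zuckerman}, which derandomizes a theorem
of \citet{hastad}. Here $\alpha(G)$ is the size of a largest independent set of $G$.

\begin{quote}
\emph{For every $\eta\in(0,1/2)$ it is NP-hard to distinguish graphs $G$ on $v$
vertices with $\alpha(G)\ge v^{1-\eta}$ from those with $\alpha(G)\le v^{\eta}$.}
\end{quote}

\subsection{Our result}

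We give an algorithm and then show that its guarantee is optimal, up to a factor
$m^\varepsilon$, at every scale $o^*=m^a$ with $-1<a<1$. Note that finite
positive odds always lie between $1/m$ and $m$.

\begin{theorem}\label{th:approx}
Given a dataset $\D$ and an item $z$ with $c^*>0$, one can find in polynomial
time a rule $X\to z$ with confidence at least $\sqrt{c^*/m}$ and odds at least
$\sqrt{o^*/m}$. In particular, if $c^*=1$ then the rule found has confidence $1$.
\end{theorem}

\proof
The algorithm tries the body $\{y\}$ for every occurring item $y\ne z$, and the
body $t\setminus\{z\}$ for every transaction $t\supsetneq\{z\}$. It returns the
best of these rules.

Let $X\to z$ be an optimal rule. Let $p=\freq(X\cup\{z\})\ge1$ and let $e$ be
its number of exceptions. Take $y\in X$ and a transaction $t\supseteq X\cup\{z\}$.
The rule $\{y\}\to z$ has confidence, and hence odds, at least $p/m$. Every
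exception to $t\setminus\{z\}\to z$ is an exception to $X\to z$. So
$t\setminus\{z\}\to z$ has odds at least $1/e$ and confidence at least
$1/(1+e)\ge1/(p+e)$. The product of the two confidences is therefore at least
$c^*/m$, and the product of the two odds is at least $o^*/m$. The better of the
two rules meets both bounds.
\qed

The next reduction borrows the copies of $\All\setminus\{z\}$ from
\citet{bessiere}, and the encoding of an edge by a transaction that misses its
endpoints from \citet{angiulli}. Tuples of vertices amplify the gap, as in the
usual graph products.

\begin{theorem}\label{th:gap}
Fix $a\in(-1,1)$ and $0<\varepsilon<(1+a)/2$. Given a dataset $\D$ and an item
$z$, it is NP-hard to distinguish
\[
o^*\ge m^{a}\qquad\text{from}\qquad o^*\le m^{(a-1)/2+\varepsilon},
\]
even if $n\le m^\varepsilon$ and every transaction has at least two items.
\end{theorem}

\proof
Choose an integer $w\ge6/\varepsilon$ so large that
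$k=\lceil(1+a)w/2\rceil+2$ is at most $w$. Note that $k\ge3$. We reduce from the
independent set problem above with $\eta=1/k$. Let $G=(V,E)$ have $v$ vertices.
We may assume that $v>k$ and $E\ne\emptyset$. The set of items is
$\All=V\cup\{z\}$, and the transactions are:
\begin{enumerate}
\item $\All\setminus\{x_1,\dots,x_k\}$, for each tuple $(x_1,\dots,x_k)\in V^k$ \hfill (once)
\item $\All\setminus\{z\}$ \hfill ($v^{w-k}$ times)
\item $\All\setminus\{x,y,z\}$, for each edge $xy\in E$ \hfill ($v^{w}$ times)
\end{enumerate}
We have $v^w\le m\le v^{w+2}$, so the reduction is polynomial. Moreover
$n=v+1\le v^6\le m^\varepsilon$, and all transactions have at least two items.

Consider a body $X\subseteq V$. Let $S=V\setminus X$ and let $E(S)$ be the set
of edges inside $S$. A transaction contains $X$ exactly when all the vertices it
misses are in $S$. The odds of $X\to z$ are thus
\[
\frac{|S|^k}{v^{w-k}+v^w\,|E(S)|}.
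\]

Suppose that $G$ has an independent set $S$ with $|S|\ge v^{1-1/k}$. The body
$V\setminus S$ is non-empty because $E\neq\emptyset$. Hence
$o^*\ge v^{2k-1-w}\ge v^{aw+3}\ge m^a$.

Suppose now that $\alpha(G)\le v^{1/k}$. If $S$ is independent, the odds are at
most $v/v^{w-k}$. If it is not, they are at most $v^k/v^w$. Hence
$o^*\le v^{k+1-w}\le v^{(a-1)w/2+4}$. This is at most $m^{(a-1)/2+\varepsilon}$,
because $m^{(a-1)/2}\ge v^{(a-1)w/2-2}$ and $m^\varepsilon\ge v^6$.
\qed

\begin{corollary}\label{cor:head}
For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish
$c^*\ge1-m^{-\varepsilon}$ from $c^*\le m^{-1/2+\varepsilon}$. The value $c^*$
can be approximated in polynomial time within $\sqrt m$, but not within
$m^{1/2-\varepsilon}$ unless $P=NP$. Deciding whether $c^*\ge c$ is NP-complete
for every fixed rational $c\in(0,1)$, and is polynomial for $c=1$.
\end{corollary}

\proof
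The gap is Theorem~\ref{th:gap} with $a=\varepsilon$ and with $\varepsilon/2$ in
place of $\varepsilon$. Since $\varepsilon$ is arbitrary and $m$ may be assumed
large, the other hardness claims follow. A rule is a certificate of membership
in NP. The two algorithmic claims follow from Theorem~\ref{th:approx}, as
$\sqrt{c^*/m}\ge c^*/\sqrt m$.
\qed

\section{On Mining Rules with an Arbitrary Head}\label{sec:free}

\subsection{Background on the role of the head}

From now on any item may be the head. In this section the threshold is a
rational number given in the input. The reduction of \citet{bessiere} does not
apply to this problem. Its transactions miss only a few items each, so rules
with a head other than $z$ exceed its threshold whether or not the formula is
satisfiable. We need to control all heads at once.

\subsection{Our result}

We add exceptions to all rules whose head is not $z$. This also perturbs the
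rules with head $z$, but the gap of Theorem~\ref{th:gap} absorbs the perturbation.

\begin{theorem}\label{th:free}
Given a dataset and a threshold $c$, deciding whether there is a confident rule
is NP-complete. Moreover, for every $\delta\in(0,1/2)$, it is NP-hard to
distinguish datasets in which some rule has confidence at least
$1-m^{-1+\delta}$ from datasets in which all rules have confidence at most
$1-m^{-\delta}$.
\end{theorem}

\proof

\emph{Membership.} The confidence of a given rule is computed in one scan.

\emph{Completeness.} Let $\varepsilon=\delta/4$ and $a=1-2\varepsilon$. By
Theorem~\ref{th:gap} it is NP-hard to distinguish $o^*\ge m^{1-2\varepsilon}$
from $o^*\le1$ for a dataset $\D$ with $2\le n\le m^\varepsilon$. The
\emph{variants} of a transaction $t$ are $t$ itself and the itemsets
$t\setminus\{y\}$ for $y\in t\setminus\{z\}$. Let $\D'$ be the bag of all
variants of all transactions of $\D$. A transaction has at most $n$ variants, so
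$\D'$ has $m'$ transactions with $m\le m'\le m^{1+\varepsilon}$. The same sets
occur in $\D$ and $\D'$.

Consider a rule $X\to z$. A variant of $t$ is a subset of $t$, and it contains
$z$ if and only if $t$ does. In passing from $\D$ to $\D'$, both
$\freq(X\cup\{z\})$ and the number of exceptions are therefore multiplied by
factors between $1$ and $n$. So the odds change by a factor of at most $n$.

Consider a rule $X\to y$ with $y\ne z$, and let $f$ be the frequency of
$X\cup\{y\}$ in $\D$. In $\D'$ this frequency is at most $nf$. Each of the $f$
transactions $t\supseteq X\cup\{y\}$ of $\D$ gives the exception
$t\setminus\{y\}$. So the odds of the rule in $\D'$ are at most $n$.

Suppose that $o^*\ge m^{1-2\varepsilon}$. Then some rule of $\D'$ has odds at
least $m^{1-3\varepsilon}\ge(m')^{1-\delta}$, and so confidence at least
$1-(m')^{-1+\delta}$.

Suppose now that $o^*\le1$. Then all rules of $\D'$ have odds at most $n$, and
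so confidence at most $1-1/(n+1)$. This is at most $1-(m')^{-\delta}$, because
$n+1\le n^2\le m^{2\varepsilon}$.

Finally $m^{1-3\varepsilon}\ge m^{2\varepsilon}\ge n+1$, so the threshold
$c=(n+1)/(n+2)$ separates the two cases.
\qed

The \emph{error rate} of a rule is one minus its confidence.

\begin{corollary}
For every $\varepsilon>0$, it is NP-hard to find a rule whose error rate is
within a factor $m^{1-\varepsilon}$ of the minimum.
\end{corollary}

This exponent is also optimal. A rule with error rate $0$, if there is one, is
found by applying Theorem~\ref{th:approx} to each item. Otherwise all error rates
lie between $1/m$ and $1$.

\section{On Mining Rules with a Fixed Threshold}\label{sec:fixed}

\subsection{Background on fine-grained complexity and diffuse datasets}

In this section the head is arbitrary and $c\in(0,1)$ is a fixed rational
number. We write $q=1/c$ and $\beta=\beta(c)=\log_q(1+q)>1$. The notation
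$\tilde O$ hides factors polynomial in $\log\|\D\|$.

The \emph{Strong Exponential Time Hypothesis} (SETH) states that for every
$\gamma<1$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved
in time $O(2^{\gamma\nu})$ \citep{ip,ipz}.

We call a dataset \emph{diffuse} if $\freq(X\cup\{y\})<c\cdot\freq(X)$ for every
occurring set $X$, including $X=\emptyset$, and every item $y\notin X$. A
diffuse dataset has no confident rule. The notion is a version for bags of the
set families all of whose links are $q$-spread; see \citet{kupavskii}.

\begin{example}\label{ex:cube}
Take $L$ disjoint pairs of items, and the $m=2^L$ transactions that choose one
item from each pair. Every rule $X\to y$ has confidence $0$ or $1/2$, and
$3^L=m^{\beta(1/2)}$ sets occur. When $q$ is an integer, groups of $q$ items give
in the same way confidences at most $c$ and $m^\beta$ occurring sets. This
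construction is not available for other $q$, and in particular not for any $c>1/2$.
\end{example}

We use two operations on bags of sets. The \emph{product} of bags on disjoint
sets of items consists of all unions of one member from each bag. Frequencies
multiply, so the ratio $\freq(X\cup\{y\})/\freq(X)$ in a product equals the same
ratio in the factor that owns $y$, with $X$ restricted to the items of that
factor. The \emph{sum} of bags is their union with multiplicities. Frequencies
add, so the ratio in a sum is an average, with positive weights, of the ratios
in those summands in which $X$ occurs.

\subsection{Our result}

We start with the algorithm. Its first step bounds the length of the
transactions logarithmically. The argument is in the spirit of the bound on
non-derivable itemsets by \citet{calders}.

\begin{theorem}\label{th:upper}
Given a dataset $\D$, one can find a confident rule, or decide that there is
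none, in time $\tilde O(\|\D\|+m^{\beta})$. In the second case the algorithm
also lists all rules $X\to y$ of positive confidence, with their confidences.
\end{theorem}

\proof
Let $\{y_1,\dots,y_L\}$ be a longest transaction. One scan gives the frequencies
of all prefixes $\{y_1,\dots,y_i\}$. If one of the rules
$\{y_1,\dots,y_i\}\to y_{i+1}$ with $1\le i<L$ is confident, we return it.
Otherwise $1\le\freq(\{y_1,\dots,y_L\})\le c^{L-1}m$, and so $L\le1+\log_q m$.

We now generate the occurring sets by decreasing size. Let $O_i$ be the family
of occurring sets of size $i$. With each $X\in O_i$ we store, for $i\le j\le L$,
the number $f_j(X)$ of transactions of length $j$ that contain $X$. These
numbers sum to $\freq(X)$. The family $O_L$ and its counters are read off the
dataset.

Round $i$, for $i=L-1,\dots,1$, computes $O_i$ from $O_{i+1}$. Every $X\in O_i$
is a transaction or has the form $Z\setminus\{y\}$ with $Z\in O_{i+1}$. The
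number $f_i(X)$ is the multiplicity of $X$ in $\D$, and double counting gives
\[
(j-i)\,f_j(X)=\sum_{y\notin X}f_j(X\cup\{y\})\qquad(j>i).
\]
We therefore obtain $O_i$ and its counters by sorting the sets $Z\setminus\{y\}$,
for $y\in Z\in O_{i+1}$, together with the transactions of length $i$. We then
test all rules $Z\setminus\{y\}\to y$, and stop if one is confident. All other
rules with a body of size $i$ and a one-item head have confidence $0$. The
algorithm is thus correct, and round $i$ takes time $\tilde O(|O_{i+1}|+m)$.

It remains to bound $|O_{i+1}|$ when round $i$ is reached. At that point no rule
with a body of size at least $i+1$ is confident. Let $Z\in O_{i+1}$ be contained
in a transaction $t$. Adding the items of $t\setminus Z$ one at a time gives
$1\le\freq(t)\le c^{|t|-|Z|}\freq(Z)$. Hence
\[
|O_{i+1}|=\sum_{t\in\D}\ \sum_{\substack{Z\subseteq t\\|Z|=i+1}}\frac1{\freq(Z)}
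\le\sum_{t\in\D}\sum_{Z\subseteq t}c^{|t|-|Z|}
\le m(1+c)^{L}\le 2m^{\beta},
\]
where we used $1+\log_q(1+c)=\beta$. There are $O(\log m)$ rounds.
\qed

\begin{corollary}
Maximizing the confidence over all rules has a polynomial-time approximation
scheme. It has no fully polynomial one unless $P=NP$.
\end{corollary}

\proof
With $c=1-\varepsilon$, Theorem~\ref{th:upper} yields either a rule of confidence
at least $1-\varepsilon$ or an optimal rule. The second claim holds because the
gap in Theorem~\ref{th:free} is at least inverse polynomial.
\qed

The matching lower bound needs three lemmas. The first is a standard sampling argument.

\begin{lemma}\label{lem:sample}
Let $0\le s\le u'\le u$ be integers, let $\eta\in(0,1)$, and put
$P(x)=\binom{u'}{x}/\binom{u}{x}$. For every set $U$ of size $u$ there is a bag of
$h=\lceil 3(u+2)/(\eta^2P(s))\rceil$ subsets of $U$, each of size $u'$, with the
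following property. Every $X\subseteq U$ with $|X|\le s$ is contained in at least
$(1-\eta)hP(|X|)$ and at most $(1+\eta)hP(|X|)$ of them.
\end{lemma}

\proof
Draw the $h$ subsets independently and uniformly. Each contains $X$ with
probability $P(|X|)\ge P(s)$. By the Chernoff bound, the property fails for $X$
with probability at most $2\exp(-\eta^2hP(s)/3)\le2\mathrm e^{-u-2}$. There are
at most $2^u$ sets $X$, and $2^{u+1}\mathrm e^{-u-2}<1$.
\qed

The second lemma extends Example~\ref{ex:cube} to every threshold. The family of
all $L$-subsets of a set of slightly more than $qL$ items is diffuse, but it is
far too large. We thin it out in stages. Each stage keeps the frequencies of the
sets up to a certain size nearly proportional, and this size grows from one
stage to the next.

\begin{lemma}\label{lem:diffuse}
For every $Q>q$ there are arbitrarily large $L$ for which there exists a diffuse
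dataset $\B$ with at most $Q^L$ transactions, all of length $L$. It satisfies
$|\Occ(\B)|\ge(1+q)^L$.
\end{lemma}

\proof

\emph{Construction.} Choose a rational $\rho$ with $q<\rho<Q$. Then choose an
integer $K\ge1$ and a number $\eta\in(0,1)$ such that
\[
\rho\,(\mathrm eK)^{1/K}<Q
\qquad\text{and}\qquad
\theta:=\frac1\rho\left(\frac{1+\eta}{1-\eta}\right)^{K}<c .
\]
Let $d$ be a large multiple of the denominator of $\rho$, and put
\[
L=Kd,\qquad s_j=jd,\qquad u_j=s_j+\rho(L-s_j)\qquad(0\le j\le K).
\]
These are integers, and $u_0>u_1>\dots>u_K=L=s_K$.

We build a tree of depth $K$ whose nodes at depth $j$ are labeled by sets of
$u_j$ items. The root is labeled by the set of all $u_0$ items. The children of
a node at depth $j-1$ with label $U$ are given by Lemma~\ref{lem:sample}, applied
to $U$ with $u'=u_j$ and $s=s_j$. Let $h_j$ be their number and let
$P_j(x)=\binom{u_j}{x}/\binom{u_{j-1}}{x}$. The dataset $\B$ is the bag of the
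labels of the leaves. It has $m_\B=h_1\cdots h_K$ transactions, all of length $L$.

\emph{$\B$ is diffuse.} Consider a node at depth $j-1$ with label $U$, and a set
$Z\subseteq U$ with $|Z|\le s_j$. Since $s_j\le s_i$ for $i\ge j$,
Lemma~\ref{lem:sample} applies to $Z$ at this node and at every internal node
below it whose label contains $Z$. So, up to a factor between $(1-\eta)^K$ and
$(1+\eta)^K$, the number of leaves below the node that contain $Z$ is
\begin{equation}\label{eq:leaves}
\prod_{i=j}^K h_iP_i(|Z|)=h_j\cdots h_K\cdot\binom{L}{|Z|}\Big/\binom{u_{j-1}}{|Z|}.
\end{equation}

Now let $X$ occur, let $y\notin X$, and put $x=|X|$. If $x=L$, then
$\freq(X\cup\{y\})=0$. Otherwise let $j$ satisfy $s_{j-1}\le x<s_j$, and consider
a node at depth $j-1$ whose label $U$ contains $X$. If $y\notin U$, no leaf below
it contains $X\cup\{y\}$. If $y\in U$, then \eqref{eq:leaves} applies to both $X$
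and $X\cup\{y\}$. Among the leaves below the node that contain $X$, the fraction
that also contain $y$ is then at most
\[
\left(\frac{1+\eta}{1-\eta}\right)^{K}\frac{L-x}{u_{j-1}-x}
\ \le\ \left(\frac{1+\eta}{1-\eta}\right)^{K}\frac{L-s_{j-1}}{u_{j-1}-s_{j-1}}
\ =\ \theta .
\]
Every leaf that contains $X$ lies below exactly one such node. Summing over these
nodes gives $\freq(X\cup\{y\})\le\theta\cdot\freq(X)<c\cdot\freq(X)$.

\emph{Number of transactions.} We have $h_j\le A/P_j(s_j)$, where
$A=1+3(\rho L+2)/\eta^2$. Since $\binom{u_0}{s_0}=\binom{u_K}{s_K}=1$, we can
shift the index in the denominators of the following product:
\[
\prod_{j=1}^K\frac1{P_j(s_j)}
=\prod_{j=1}^K\frac{\binom{u_{j-1}}{s_j}}{\binom{u_j}{s_j}}
=\prod_{j=1}^K\frac{\binom{u_{j-1}}{s_j}}{\binom{u_{j-1}}{s_{j-1}}}
\le\prod_{j=1}^K(u_{j-1}-s_{j-1})^d\,\frac{s_{j-1}!}{s_j!}.
\]
As $u_{j-1}-s_{j-1}=\rho d\,(K-j+1)$, the last product equals
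$(\rho d)^L(K!)^d/L!$. The estimates $K!\le\mathrm eK(K/\mathrm e)^K$ and
$L!\ge(L/\mathrm e)^L$ bound it by $\rho^L(\mathrm eK)^d$. Hence
\[
m_\B\le A^K\bigl(\rho\,(\mathrm eK)^{1/K}\bigr)^L .
\]
The factor $A^K$ is polynomial in $L$, so $m_\B\le Q^L$ when $d$ is large enough.

\emph{Number of occurring sets.} Since $\B$ is diffuse,
$\freq(X)\le c^{|X|}m_\B$ for all $X$. Therefore
\[
|\Occ(\B)|=\sum_{t\in\B}\sum_{X\subseteq t}\frac1{\freq(X)}
\ge\frac1{m_\B}\sum_{t\in\B}\sum_{X\subseteq t}q^{|X|}=(1+q)^L .
\]
\qed

The third lemma encodes an arbitrary constraint on a few items. We prescribe
the frequencies and recover the multiplicities by inclusion--exclusion, a
classical correspondence \citep[see][]{calders}.

\begin{lemma}\label{lem:clause}
Let $\F$ be a finite non-empty family of finite sets, closed under taking subsets.
Let $\mathit{Bad}\subseteq\F$, and let $z$ be a new item. There is a bag $\G$ of
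sets, some of them empty, such that:
\begin{enumerate}
\item[(i)] the sets that occur in $\G$ are exactly the sets $X$ and $X\cup\{z\}$ with $X\in\F$;
\item[(ii)] for $X\in\F$, the ratio $\freq(X\cup\{z\})/\freq(X)$ is less than $c$
if $X\in\mathit{Bad}$, and equal to $c$ otherwise;
\item[(iii)] $\freq(Z\cup\{y\})<c\cdot\freq(Z)$ for every occurring $Z$ and every
item $y\notin Z\cup\{z\}$.
\end{enumerate}
\end{lemma}

\proof
Let $\chi$ be the indicator function of $\mathit{Bad}$. Let $\ell$ be an integer
larger than the size of every member of $\F$, and let $\Lambda$ be a large
multiple of the denominator of $c$. For $X,T\in\F$ define the integers
\[
f^+(X)=c\Lambda^{\ell-|X|}-\chi(X),\qquad f^-(X)=(1-c)\Lambda^{\ell-|X|}+\chi(X),
\]
\[
w^\pm(T)=\sum_{Y\in\F,\ Y\supseteq T}(-1)^{|Y\setminus T|}f^\pm(Y).
\]
As a polynomial in $\Lambda$, $w^\pm(T)$ takes its leading term from $Y=T$, and
that term is positive. So all $w^\pm(T)$ are positive for large $\Lambda$. Let
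$\G$ contain $w^+(T)$ copies of $T\cup\{z\}$ and $w^-(T)$ copies of $T$, for each
$T\in\F$. This gives (i).

Since $\F$ is closed under subsets, for $X\in\F$ we have
\[
\sum_{T\in\F,\ T\supseteq X}w^\pm(T)
=\sum_{Y\in\F,\ Y\supseteq X}f^\pm(Y)\sum_{X\subseteq T\subseteq Y}(-1)^{|Y\setminus T|}
=f^\pm(X).
\]
Thus $\freq(X\cup\{z\})=f^+(X)$ and $\freq(X)=\Lambda^{\ell-|X|}$, which gives
(ii). By the same formulas, each ratio $\freq(Z\cup\{y\})/\freq(Z)$ in (iii) is
either $0$ or $O(1/\Lambda)$. It is therefore less than $c$ for large $\Lambda$.
\qed

We can now prove the lower bound. Encoding a group of variables by the states
of a gadget of constant size is a technique of \citet{lms}. Here the states are
the sets that occur in $\B$.

\begin{theorem}\label{th:lower}
Assume SETH. For every rational $c\in(0,1)$ and every $\delta>0$, no algorithm
decides in time $m^{\beta(c)-\delta}\,n^{O(1)}$ whether a dataset has a rule of
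confidence at least $c$. This holds even for datasets with $n=O(\log m)$.
\end{theorem}

\proof
We may assume that $\delta<\beta-1$. Choose $Q>q$ such that
$\log_Q(1+q)>\beta-\delta/2$. Let $\B$ be given by Lemma~\ref{lem:diffuse}, with
$m_\B$ transactions, and put $b=\lfloor\log_2(|\Occ(\B)|-1)\rfloor$. Then
$b\ge L\log_2(1+q)-2$. By taking $L$ large we ensure that
\begin{equation}\label{eq:rate}
b\ge(\beta-\delta/2)\log_2m_\B .
\end{equation}
The dataset $\B$ is now fixed, and it depends only on $c$ and $\delta$. Being
diffuse, it has $m_\B\ge2$ transactions.

\emph{Construction.} Fix $k$. Let $F$ be a $k$-CNF formula on $\nu$ variables,
with at least one clause and no repeated clause. After adding fewer than $b$
unused variables, we split the variables into $r=\lceil\nu/b\rceil$ groups of
size $b$. We may assume that $r>k$.

Take copies $\B_1,\dots,\B_r$ of $\B$ on disjoint sets of items
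$\items_1,\dots,\items_r$, and one more item $z$. Map each set of $\Occ(\B_i)$
to an assignment of group $i$, in such a way that every assignment is the image
of a non-empty set. This is possible by the choice of $b$. Call
$X\subseteq\items_1\cup\dots\cup\items_r$ \emph{admissible} if
$X\cap\items_i\in\Occ(\B_i)$ for all $i$. An admissible set encodes an assignment
of all the variables, and every assignment is encoded by a non-empty admissible set.

Let $cl$ be a clause, and let $J$ be the set of the at most $k$ groups that
contain its variables. Let $\F$ be the family of admissible subsets of
$\items_J=\bigcup_{i\in J}\items_i$. Let $\mathit{Bad}$ consist of the members of
$\F$ whose assignment falsifies $cl$. The assignment of an arbitrary admissible
set $X$ then falsifies $cl$ exactly when $X\cap\items_J\in\mathit{Bad}$.
Lemma~\ref{lem:clause} gives a bag $\G_{cl}$. Let $\D_{cl}$ be the product of
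$\G_{cl}$ and of all $\B_i$ with $i\notin J$. Its members are non-empty because
$r>k$. The dataset $\D$ is the sum of the $\D_{cl}$ over all clauses.

\emph{Correctness.} By (i), the same sets occur in every $\D_{cl}$, namely the
admissible sets with or without $z$. The confidence of a rule in $\D$ is
therefore an average, with positive weights, of its confidences in all the $\D_{cl}$.

Consider a rule with head $y\neq z$. In $\D_{cl}$, the item $y$ belongs to a
diffuse factor $\B_i$ or to the factor $\G_{cl}$, where (iii) applies. In both
cases the confidence is less than $c$. So the rule is not confident in $\D$.

Consider a rule $X\to z$. Its body is admissible. By (ii), its confidence in
$\D_{cl}$ equals $c$ if the assignment encoded by $X$ satisfies $cl$, and is less
than $c$ otherwise. So the rule is confident in $\D$ exactly when this assignment
satisfies every clause. Consequently, $\D$ has a confident rule if and only if
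$F$ is satisfiable.

\emph{Running time.} For fixed $c$, $\delta$ and $k$ there are, up to renaming
the items, finitely many pairs $(\F,\mathit{Bad})$. The bags $\G_{cl}$ thus have
constant size, and they and $\B$ can be built into the reduction. There are
$O(\nu^k)$ clauses, so \eqref{eq:rate} gives
\[
2^{r-k}\le m=O(\nu^k m_\B^{\,r})=O\bigl(\nu^k\,2^{\nu/(\beta-\delta/2)}\bigr).
\]
We have $n=O(\nu)=O(\log m)$, and $\D$ is built in time $m\,\nu^{O(1)}$. Since
$\beta-\delta>1$, an algorithm as in the statement would solve $k$-SAT in time
\[
2^{\gamma\nu}\nu^{O(1)},\qquad\text{where }\gamma=\frac{\beta-\delta}{\beta-\delta/2}<1 .
\]
The constant $\gamma$ does not depend on $k$, which contradicts SETH.
\qed

\begin{corollary}
Assume SETH, and let $c\in(0,1)$ be rational. The infimum of the exponents $\tau$
such that the existence of a rule of confidence at least $c$ can be decided in
time $m^{\tau}n^{O(1)}$ is $\log(1+1/c)/\log(1/c)$.
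\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have determined the complexity of three problems on confident rules. With a
given head item, every fixed threshold in $(0,1)$ is NP-complete, and the optimal
approximation factor is $\sqrt m$ up to a factor $m^{\varepsilon}$. With an
arbitrary head, the problem is still NP-complete, but only because the threshold
may approach $1$. With an arbitrary head and a fixed threshold, it is polynomial,
and its exponent under SETH is $\beta(c)$. We leave open how these bounds change
under a minimum frequency constraint. We also leave open whether the best
confidence over all rules can be approximated within $1-\varepsilon$ in time
$f(\varepsilon)\,\|\D\|^{O(1)}$.

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(1993)]{agrawal}
R.~Agrawal, T.~Imielinski, A.~Swami.
Mining association rules between sets of items in large databases.
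In \emph{Proc. SIGMOD}, 207--216, 1993.

\bibitem[Angiulli et~al.(2001)]{angiulli}
F.~Angiulli, G.~Ianni, L.~Palopoli.
On the complexity of inducing categorical and quantitative association rules.
arXiv:cs/0111009, 2001.

\bibitem[Bessiere et~al.(2020)]{bessiere}
C.~Bessiere, M.-B.~Belaid, N.~Lazaar.
Computational complexity of three central problems in itemset mining.
arXiv:2012.02619, 2020.

\bibitem[Calders and Goethals(2007)]{calders}
T.~Calders, B.~Goethals.
Non-derivable itemset mining.
\emph{Data Mining and Knowledge Discovery} 14(1):171--206, 2007.

\bibitem[Feldman et~al.(2009)]{feldman}
V.~Feldman, P.~Gopalan, S.~Khot, A.~K.~Ponnuswami.
On agnostic learning of parities, monomials, and halfspaces.
\emph{SIAM Journal on Computing} 39(2):606--645, 2009.

\bibitem[H{\aa}stad(1999)]{hastad}
J.~H{\aa}stad.
Clique is hard to approximate within $n^{1-\varepsilon}$.
\emph{Acta Mathematica} 182:105--142, 1999.

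\bibitem[Impagliazzo and Paturi(2001)]{ip}
R.~Impagliazzo, R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences} 62(2):367--375, 2001.

\bibitem[Impagliazzo et~al.(2001)]{ipz}
R.~Impagliazzo, R.~Paturi, F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences} 63(4):512--530, 2001.

\bibitem[Kupavskii and Zakharov(2022)]{kupavskii}
A.~Kupavskii, D.~Zakharov.
Spread approximations for forbidden intersections problems.
arXiv:2203.13379, 2022.

\bibitem[Lokshtanov et~al.(2011)]{lms}
D.~Lokshtanov, D.~Marx, S.~Saurabh.
Known algorithms on graphs of bounded treewidth are probably optimal.
In \emph{Proc. SODA}, 777--789, 2011.

\bibitem[Wang et~al.(2001)]{wanghe}
K.~Wang, Y.~He, D.~W.~Cheung, F.~Y.~L.~Chin.
Mining confident rules without support requirement.
In \emph{Proc. CIKM}, 2001.

\bibitem[Wang et~al.(2005)]{wangzhao}
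L.~Wang, H.~Zhao, G.~Dong, J.~Li.
On the complexity of finding emerging patterns.
\emph{Theoretical Computer Science} 335(1):15--27, 2005.

\bibitem[Wijsen and Meersman(1998)]{wijsen}
J.~Wijsen, R.~Meersman.
On the complexity of mining quantitative association rules.
\emph{Data Mining and Knowledge Discovery} 2(3):263--281, 1998.

\bibitem[Zhang and Gionis(2020)]{zhang}
G.~Zhang, A.~Gionis.
Diverse rule sets.
In \emph{Proc. KDD}, 2020. arXiv:2006.09890.

\bibitem[Zuckerman(2007)]{zuckerman}
D.~Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
\emph{Theory of Computing} 3:103--128, 2007.

\end{thebibliography}

\end{document}
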